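\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Linearly Embedding Rank-$r$ Matrices into $\ell_1$\\
via $n^{1+o(1)} r^3$ Explicit Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foucart asked for deterministic maps with far fewer than $n^2$ measurements that satisfy a restricted isometry property from the Frobenius norm to the $\ell_1$-norm on $n \times n$ matrices of rank at most $r$.
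This note constructs such maps in polynomial time, over the real and the complex numbers, with $n^{1+o(1)} r^3$ measurements and distortion $1+\delta$ for any fixed $\delta>0$.
The exponent of $n$ is optimal, and the saving over $n^2$ is polynomial for $r \le n^{1/3-\eps}$.
The same number of rank-one measurements achieves, up to a factor $1+\delta$, the smallest distortion that rank-one measurements allow, which is at most $\sqrt{\pi/2}$.
For $n \times n'$ matrices with $n/n' \ge (r \ln n)^{C \ln\ln n}$, where $C$ depends on $\delta$ and $\eps$, the count drops to the nearly optimal $n^{1+o(1)} r^{1+\eps}$.
The main tool is an $\ell_1$ mixing inequality for expander graphs, which plays the role of a coherence bound and needs no assumption on singular vectors.
\end{abstract}

\section{Motivation from Low-Rank Matrix Recovery}

A matrix $X \in \bK^{n \times n}$, $\bK \in \{\bR,\bC\}$, of rank at most $r$ (a \emph{rank-$r$ matrix}, for short) depends on roughly $nr$ parameters.
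It can be stably recovered from $m \asymp nr$ random linear measurements $\cA(X)_i = \langle A_i, X\rangle_F$, see \cite{RFP,CanPla}.
The success of recovery is usually derived from a restricted isometry property (RIP).
The version studied here measures the output in the $\ell_1$-norm:
\begin{equation}
\label{RIP}
\alpha \|X\|_F \le \|\cA(X)\|_1 \le \beta \|X\|_F
\qquad \mbox{for all rank-$r$ matrices } X.
\end{equation}
The ratio $\beta/\alpha$ is called the distortion.
Cai and Zhang \cite{CaiZha} showed that \eqref{RIP} holds for random \emph{rank-one} matrices $A_1,\ldots,A_m$ with $m \asymp nr$, although its $\ell_2$ counterpart does not.
Property \eqref{RIP} guarantees recovery by nuclear norm minimization \cite{CaiZha} and by iterative thresholding \cite{FouSub}.
When the distortion is close to one, even the signs of the measurements suffice for approximate recovery \cite{FouLyn}.

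These measurement maps are all random.
In \cite[Section 6]{Fou}, Foucart challenged his readers to achieve \eqref{RIP} deterministically in some regime $m \asymp n^a r^b \ll n^2$, with or without a rank-one constraint on the $A_i$.
He also noted that no useful notion of coherence was available for low-rank matrices.
The present note meets the challenge, in both forms, with $a = 1+o(1)$ and $b=3$.

A few conventions are needed to state the result.
A construction is \emph{explicit} if, once the accuracy parameters are fixed, a deterministic algorithm computes it to any requested precision in time polynomial in the dimensions and in the number of digits.
The letter $C$ stands for constants that may change from line to line and depend only on these accuracy parameters.
Overheads are expressed through
$$
L(n) := \exp\big( (\ln\ln \max\{n,16\})^2 \big) = n^{o(1)}.
$$
Finally, with $g \in \bK^r$ a standard Gaussian vector normalized by $\bE|g_1|^2=1$, let
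$$
\kappa_r := \frac{\bE \|g\|_2}{\sqrt r},
\qquad
\gamma_r := \frac{\kappa_r}{\kappa_1} \le \frac{1}{\kappa_1}
= \begin{cases} \sqrt{\pi/2} & \mbox{for } \bK = \bR,\\ 2/\sqrt{\pi} & \mbox{for } \bK = \bC. \end{cases}
$$

\begin{theorem}
\label{ThmMain}
Fix $\delta \in (0,1)$.
For all $1 \le r \le n$, there are explicit linear maps $\cA, \cA_1 : \bK^{n \times n} \to \bK^m$ with
$$
m \le n \, r^3 \, L(n)^C
$$
such that $\cA_1$ consists of rank-one measurements and, for all rank-$r$ matrices $X$,
\begin{align}
\label{Main}
(1-\delta) \|X\|_F & \le \|\cA(X)\|_1 \le (1+\delta) \|X\|_F,\\
\label{MainOne}
(1-\delta) \|X\|_F & \le \|\cA_1(X)\|_1 \le (1+\delta) \gamma_r \|X\|_F.
\end{align}
\end{theorem}

The theorem is sharp in some respects and not in others:
\begin{itemize}
\item the exponent of $n$ is optimal, because injectivity on matrices supported on $r$ given columns forces $m \ge nr$;
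\item the factor $\gamma_r$ is unavoidable for rank-one measurements, however many are used (Proposition~\ref{PropSharp});
\item the overhead $L(n)^C$ is inherited from the known explicit embeddings of $\ell_2^n$ into $\ell_1$, which \eqref{RIP} contains as a special case (Remark~\ref{RkKashin});
\item the cubic dependence on $r$ is not optimal, and the saving over $n^2$ is polynomial only for $r \le n^{1/3-\eps}$.
\end{itemize}
The last drawback essentially disappears for matrices that are sufficiently oblong compared with their rank.

\begin{theorem}
\label{ThmOblong}
Fix $\delta, \eps \in (0,1)$.
There is a constant $C_0 = C_0(\delta,\eps)$ with the following property.
If $1 \le r \le n'$, $n \ge 16$, and
$$
n \ge n' \, (r \ln n)^{C_0 \ln\ln n},
$$
then there are explicit linear maps $\cA,\cA_1: \bK^{n \times n'} \to \bK^m$ with
$$
m \le n \, r^{1+\eps} \, L(n)^C
$$
such that $\cA_1$ consists of rank-one measurements and \eqref{Main}-\eqref{MainOne} hold for all rank-$r$ matrices $X \in \bK^{n \times n'}$.
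\end{theorem}

For instance, when $n$ is large, one may take $n' = \lfloor n^{0.99} \rfloor$ and any $r \le n^{c/\ln\ln n}$, with $c>0$ depending on $\delta$ and $\eps$.

The note proceeds as follows.
Section~\ref{SecKnown} reviews earlier work and records the results that will be quoted.
Section~\ref{SecBlocks} contains the core argument, an embedding of rank-$r$ matrices into an $\ell_1$-sum of small Euclidean blocks.
Section~\ref{SecL1} turns it into an embedding into $\ell_1$ and proves Theorem~\ref{ThmMain}.
Section~\ref{SecOblong} proves Theorem~\ref{ThmOblong}.
Section~\ref{SecOutlook} draws consequences for recovery and lists what remains open.

\section{Known Deterministic Results}
\label{SecKnown}

For sparse vectors, deterministic RIP matrices are discussed in \cite{Fou}, and recent progress on the standard RIP can be found in \cite{KumMix}.
For low-rank matrices, the closest deterministic results are of a different nature:
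\begin{itemize}
\item Forbes and Shpilka \cite{ForShp} gave $O(nr)$ explicit measurements that determine every rank-$r$ matrix, and Kech \cite{Kec} gave explicit measurements for the recovery of positive semidefinite matrices by convex programming. Neither work provides a distortion bound independent of the dimension.
\item Composition formulas for sums of squares, see \cite{Hru} for a subquadratic one, concern only matrices of rank one.
\item Sampling entries along the edges of an expander graph allows for matrix completion \cite{HSS,BhoJai}, but the guarantees involve the max-norm of the matrix or the incoherence of its singular vectors.
\item Measurements drawn from projective designs \cite{KRT} are structured, but they are still drawn at random.
\end{itemize}
I know of no earlier deterministic construction satisfying \eqref{RIP} on square matrices with bounded distortion and $m = n^{1+o(1)}$, even for $r=1$.

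The construction below builds on several existing ideas.
Correlating a left choice and a right choice through an expander is the device of \cite{INW} and \cite{HSS}.
Spread subspaces, and their restrictions to neighborhoods in an expander, appear in \cite{GLR}.
The nearly linear embedding of $\ell_2^n$ into $\ell_1$ is due to Indyk \cite{Ind}.
The new ingredients are Lemma~\ref{LemMix}, which controls \emph{all} low-rank matrices including very coherent ones, and its second use in the proof of the lower bound.

Three tools are quoted.
From now on, $\bE$ applied to an index in a finite set denotes the uniform average.

\paragraph{Ramanujan graphs.}
For all $M \ge 1$ and $d \ge 3$, one can compute, in time polynomial in $M$ and $d$, permutations $\pi_1,\ldots,\pi_d$ of $[1:M]$ that form a bipartite Ramanujan multigraph \cite{MSS,Coh}.
In other words, let $G$ be the average of the $d$ permutation matrices and let $J$ be the $M \times M$ matrix with all entries equal to $1/M$. Then
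$$
\la := \|G - J\|_{2 \to 2} \le \frac{2}{\sqrt d}.
$$
The notation $\bE_{c \sim c'}$ stands for the average over the $Md$ edges $(c,c') = (c,\pi_i(c))$.
Under this average, each of $c$ and $c'$ is uniformly distributed.
For maps $h,h'$ from $[1:M]$ to a Hilbert space, arguing coordinate by coordinate gives
\begin{align}
\label{Sample}
\bE_c \bigg\| \frac1d \sum_{i=1}^d h(\pi_i(c)) - \bE h \bigg\|^2 & \le \la^2 \, \bE \|h\|^2,\\
\label{Mixing}
\big| \bE_{c \sim c'} \langle h(c), h'(c') \rangle - \langle \bE h, \bE h' \rangle \big| & \le \la \, \big( \bE\|h\|^2 \big)^{1/2} \big( \bE \|h'\|^2 \big)^{1/2}.
\end{align}

\paragraph{Bounded independence.}
For all $N,t \ge 1$, there is an explicit list of at most $(2N)^t$ vectors in $\{\pm1\}^N$ such that a uniformly chosen member has $t$-wise independent uniform coordinates, see e.g.\ \cite{ABI}.

\paragraph{Metric uncertainty relations.}
Fawzi, Hayden, and Sen \cite[Theorem 2.16]{FHS} refined Indyk's construction as follows.
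There is an absolute constant $c_0$ such that, for all $q \ge 4$ and $\eps \in (0,1)$, there are a factorization $\bC^{2^q} = \bC^{d_A} \otimes \bC^{d_B}$ and explicit unitary matrices $U_1,\ldots,U_t$, with $t, d_B \le (q/\eps)^{c_0 \ln q}$, satisfying
$$
\frac1t \sum_{j=1}^t \sum_{a=1}^{d_A} \bigg| \big\|(e_a^* \otimes I) U_j x \big\|_2^2 - \frac{1}{d_A} \bigg| \le \eps
\qquad \mbox{for all unit vectors } x.
$$
(Their statement assumes $\eps > 2^{-c'q}$ for an absolute constant $c'>0$. For smaller $\eps$, the choice $t=d_A=1$ works.)
The following reformulation is the one used here.

\begin{lemma}
\label{LemFHS}
Let $d \ge 1$ and $\eps \in (0,1)$.
Set $d' = \max\{d,16\}$ and $\Lambda = (\eps^{-1} \ln d')^{c_1 \ln\ln d'}$, where $c_1$ is a suitable absolute constant.
There are matrices $W_1,\ldots,W_T \in \bK^{b \times d}$ with $b \le \Lambda$ and $T \le d \Lambda$, computable in time polynomial in $d\Lambda$, such that
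$$
\bE_u W_u^* W_u = I
\qquad \mbox{and} \qquad
\bE_u \big| \|W_u x\|_2^2 - \|x\|_2^2 \big| \le \eps \|x\|_2^2
\quad \mbox{for all } x \in \bK^d.
$$
\end{lemma}

\begin{proof}
Take $q = \lceil \log_2 d' \rceil$ and restrict the $t d_A$ matrices $\sqrt{d_A} \, (e_a^* \otimes I) U_j$ to their first $d$ columns.
When $\bK = \bR$, stack the real part of each matrix on top of its imaginary part.
This does not change $\|W_u x\|_2$ for real $x$.
\end{proof}

\section{Embedding of rank-$r$ matrices into a sum of small blocks}
\label{SecBlocks}

Vectors $f_1,\ldots,f_M \in \bK^n$ form a \emph{tight frame} if $\bE_a f_a f_a^* = I$.
For $\rho,\sigma \in (0,1]$, the frame is \emph{$(\rho,\sigma)$-spread} if
$$
\frac1M \sum_{a \notin S} |f_a^* x|^2 \ge \sigma^2 \|x\|_2^2
\qquad \mbox{for all } x \in \bK^n \mbox{ and all } S \subseteq [1:M] \mbox{ with } |S| \le \rho M.
$$
Given such a frame, the construction uses two Ramanujan graphs on $[1:M]$.

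The first graph has degree $k$, permutations $\omega_1,\ldots,\omega_k$, and averaging matrix $H$, with $\mu := \|H-J\|_{2\to2} \le 2/\sqrt k$.
It groups the frame vectors into the matrices
\begin{equation}
\label{DefV}
V_c := \frac{1}{\sqrt k} \begin{bmatrix} f_{\omega_1(c)}^* \\ \vdots \\ f_{\omega_k(c)}^* \end{bmatrix} \in \bK^{k \times n},
\qquad c \in [1:M],
\end{equation}
which satisfy $\bE_c V_c^* V_c = I$.

The second graph has degree $D$ and parameter $\la \le 2/\sqrt D$, and its edges are written $c \sim c'$.
It decides which $k \times k$ blocks $V_c X V_{c'}^*$ are measured.
The resulting seminorm is
$$
\cN(X) := \bE_{c \sim c'} \| V_c X V_{c'}^* \|_F .
$$
It involves $M D k^2$ linear measurements of $X$.
Below, $\|X\|_*$ denotes the nuclear norm.

\begin{theorem}
\label{ThmBlocks}
Let $f_1,\ldots,f_M \in \bK^n$ be a $(\rho,\sigma)$-spread tight frame.
Then
\begin{equation}
\label{Coherence}
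\cN(X) \le \|X\|_F + \sqrt{\la} \, \|X\|_*
\qquad \mbox{for all } X \in \bK^{n \times n}.
\end{equation}
Moreover, if $\delta \in (0,1)$ and
$$
D \ge \frac{4 r^2}{\delta^4},
\qquad
k \ge \frac{36 \sqrt r}{\rho \, \delta^2 \sigma^8},
$$
then
$$
(1-\delta) \sigma^2 \|X\|_F \le \cN(X) \le (1+\delta) \|X\|_F
\qquad \mbox{for all rank-$r$ } X \in \bK^{n \times n}.
$$
\end{theorem}

For rank-$r$ matrices, inequality \eqref{Coherence} gives $\cN(X) \le (1+\sqrt{\la r}\,) \|X\|_F$.
Thus the product $\la r$ plays the part that sparsity times coherence plays for vectors.

The proof rests on two lemmas.
The first one is a mixing inequality.
A direct application of \eqref{Mixing} would involve $\bE_c \|P_c\|_F^2$, which is huge when $X$ is aligned with a few frame vectors.
After taking a square root, the traces of the averages are all that matters.

\begin{lemma}
\label{LemMix}
Let $P_1,\ldots,P_M$ and $Q_1,\ldots,Q_M$ be positive semidefinite operators on a finite-dimensional real or complex Hilbert space.
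With $P := \bE_c P_c$ and $Q := \bE_c Q_c$, one has
$$
\bE_{c \sim c'} \sqrt{\tr(P_c Q_{c'})} \le \sqrt{\tr(PQ)} + \sqrt{\la \tr(P) \tr(Q)}.
$$
\end{lemma}

\begin{proof}
The claim is trivial if $P=0$ or $Q=0$, so by homogeneity one may assume that $\tr(P) = \tr(Q) = 1$.
For $t>0$, set
$$
p_c := \tr(P_c) + t, \qquad q_c := \tr(Q_c)+t, \qquad
\wt P_c := \frac{P_c}{\sqrt{p_c}}, \qquad \wt Q_c := \frac{Q_c}{\sqrt{q_c}}.
$$
Two applications of the Cauchy--Schwarz inequality give
$$
\Big( \bE_{c \sim c'} \sqrt{\tr(P_c Q_{c'})} \Big)^2
\le \bE_{c \sim c'} \sqrt{p_c q_{c'}} \; \bE_{c \sim c'} \tr(\wt P_c \wt Q_{c'})
\le (1+t) \, \bE_{c \sim c'} \tr(\wt P_c \wt Q_{c'}).
$$
Since $p_c \ge t$, one has $0 \preceq \bE_c \wt P_c \preceq P/\sqrt t$.
Since $\|P_c\|_F \le \tr(P_c) \le p_c$, one also has $\bE_c \|\wt P_c\|_F^2 \le \bE_c \tr(P_c) = 1$.
The same bounds hold for the $\wt Q_c$.
Inequality \eqref{Mixing} for the Frobenius inner product then yields
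$$
\bE_{c \sim c'} \tr(\wt P_c \wt Q_{c'}) \le \frac{\tr(PQ)}{t} + \la.
$$
It remains to note that the infimum of $(1+t)(\tr(PQ)/t + \la)$ over $t>0$ equals $\big( \sqrt{\tr(PQ)} + \sqrt\la \, \big)^2$.
\end{proof}

The second lemma says that discarding the frame vectors that are too well aligned with a given matrix costs little, in every direction at once.

\begin{lemma}
\label{LemTrunc}
Let $f_1,\ldots,f_M \in \bK^n$ be a $(\rho,\sigma)$-spread tight frame.
Given $Y \in \bK^{n \times p}$, define
$$
y_a := \begin{cases} Y^* f_a & \mbox{if } \|Y^* f_a\|_2^2 \le \|Y\|_F^2/\rho,\\ 0 & \mbox{otherwise.} \end{cases}
$$
Then
\begin{equation}
\label{Trunc}
\sigma^2 \, Y^* Y \preceq \bE_a \, y_a y_a^* \preceq Y^* Y.
\end{equation}
In addition, for any degree $k \ge 3$, the matrices \eqref{DefV} satisfy
\begin{equation}
\label{OneSided}
\Big( \sigma - \frac{\mu}{\sqrt\rho} \Big) \|Y\|_F \le \bE_c \|V_c Y\|_F \le \|Y\|_F.
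\end{equation}
\end{lemma}

\begin{proof}
One may assume that $\|Y\|_F=1$, so that $\bE_a \|Y^* f_a\|_2^2 = 1$.
By Markov's inequality, the set $S$ of discarded indices has size at most $\rho M$.
For $\xi \in \bK^p$, one has $\xi^* (\bE_a y_a y_a^*) \xi = M^{-1} \sum_{a \notin S} |f_a^* Y \xi|^2$.
This lies between $\sigma^2 \|Y\xi\|_2^2$ and $\|Y \xi\|_2^2$, which proves \eqref{Trunc}.

The upper bound in \eqref{OneSided} follows from $\bE_c \|V_c Y\|_F^2 = 1$.
For the lower bound, let $w_a := \|y_a\|_2^2$ and $s := \bE_a w_a$.
Then $s \ge \sigma^2$ by \eqref{Trunc}, and $\bE_a w_a^2 \le s/\rho$.
Hence $\bE_c |(Hw)_c - s| \le \mu \sqrt{s/\rho}$ by \eqref{Sample}.
One concludes from $\|V_c Y\|_F^2 \ge (Hw)_c$ and from the elementary inequality
\begin{equation}
\label{Sqrt}
\sqrt{v} \ge \sqrt s - \frac{|v-s|}{\sqrt s}
\qquad \mbox{for } v \ge 0 \mbox{ and } s>0. \qedhere
\end{equation}
\end{proof}

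\begin{proof}[Proof of Theorem \ref{ThmBlocks}]
Fix $X \in \bK^{n \times n}$ with $\|X\|_F=1$.
Splitting its singular values evenly between two factors, write
$$
X = Y Z^*, \qquad Y^* Y = Z^* Z = \Sigma,
$$
where $\Sigma$ is the diagonal matrix of nonzero singular values.
Thus $\tr(\Sigma^2) = 1$ and $\tau := \tr(\Sigma) = \|X\|_*$.
The positive semidefinite matrices $P_c := Y^* V_c^* V_c Y$ and $Q_c := Z^* V_c^* V_c Z$ satisfy
$$
\|V_c X V_{c'}^*\|_F^2 = \tr(P_c Q_{c'}),
\qquad
\bE_c P_c = \bE_c Q_c = \Sigma.
$$
Lemma~\ref{LemMix} therefore gives $\cN(X) \le 1 + \sqrt\la \, \tau$, which is \eqref{Coherence}.

Now suppose that $X$ has rank at most $r$, so that $\tau \le \sqrt r$.
The assumptions on $D$ and $k$ ensure that
\begin{equation}
\label{Params}
\la r \le \delta^2
\qquad \mbox{and} \qquad
\theta := \frac{\mu^2 \sqrt r}{\rho} \le \frac{\delta^2 \sigma^8}{9}.
\end{equation}
The upper bound $\cN(X) \le 1+\delta$ follows at once.

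For the lower bound, let $y_a$ and $z_a$ be the truncated vectors that Lemma~\ref{LemTrunc} associates with $Y$ and with $Z$.
Then $\|y_a\|_2^2 \le \tau/\rho$ and $\|z_a\|_2^2 \le \tau/\rho$.
The averages $\Sigma_1 := \bE_a y_a y_a^*$ and $\Sigma_2 := \bE_a z_a z_a^*$ lie between $\sigma^2 \Sigma$ and $\Sigma$, so
$$
s := \tr(\Sigma_1 \Sigma_2) \in [\sigma^4, 1].
$$
Define Hermitian matrices $\Delta_c$ and $\Gamma_c$ by
$$
\Sigma_1 + \Delta_c = \frac1k \sum_{i=1}^k y_{\omega_i(c)} y_{\omega_i(c)}^*,
\qquad
\Sigma_2 + \Gamma_c = \frac1k \sum_{i=1}^k z_{\omega_i(c)} z_{\omega_i(c)}^*.
$$
Truncation only removes positive semidefinite terms, so $0 \preceq \Sigma_1 + \Delta_c \preceq P_c$ and $0 \preceq \Sigma_2 + \Gamma_c \preceq Q_c$.
Consequently, $\tr(P_c Q_{c'}) \ge v_{c,c'} \ge 0$, where
\begin{equation}
\label{Expand}
v_{c,c'} := s + \tr(\Delta_c \Sigma_2) + \tr(\Sigma_1 \Gamma_{c'}) + \tr(\Delta_c \Gamma_{c'}).
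\end{equation}
The goal is to show that the last three terms are small on a typical edge.

For the first of them, consider the numbers $w_a := y_a^* \Sigma_2 y_a$.
They have mean $s \le 1$, and they lie in $[0,\tau/\rho]$ because $\|\Sigma_2\|_{2 \to 2} \le 1$.
Since $\tr(\Delta_c \Sigma_2) = (Hw)_c - s$, inequality \eqref{Sample} gives $\bE_c |\tr(\Delta_c \Sigma_2)|^2 \le \mu^2 \tau/\rho \le \theta$.
The second term is treated in the same way, whence
\begin{equation}
\label{Linear}
\bE_{c \sim c'} |\tr(\Delta_c \Sigma_2)| \le \sqrt\theta,
\qquad
\bE_{c \sim c'} |\tr(\Sigma_1 \Gamma_{c'})| \le \sqrt\theta.
\end{equation}

For the third term, start with \emph{independent} indices $c,c'$.
The $M \times M$ matrix $K$ with entries $K_{a,a'} := |y_a^* z_{a'}|^2$ has its entries in $[0,\tau^2/\rho^2]$, and their mean is $s \le 1$.
Moreover, $\tr(\Delta_c \Gamma_{c'})$ is the $(c,c')$ entry of $(H-J) K (H-J)^\top$, a matrix of Frobenius norm at most $\mu^2 \|K\|_F$.
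It follows that
\begin{equation}
\label{Indep}
\bE_c \bE_{c'} |\tr(\Delta_c \Gamma_{c'})|^2 \le \mu^4 \, \bE_a \bE_{a'} K_{a,a'}^2 \le \frac{\mu^4 \tau^2}{\rho^2} \le \theta^2.
\end{equation}
Next, \eqref{Sample} applied to the matrix-valued map $a \mapsto y_a y_a^*$ gives
\begin{equation}
\label{Frob}
\bE_c \|\Delta_c\|_F^2 \le \mu^2 \, \bE_a \|y_a\|_2^4 \le \frac{\mu^2 \tau^2}{\rho} \le \theta \sqrt r,
\qquad \mbox{and likewise} \qquad
\bE_c \|\Gamma_c\|_F^2 \le \theta \sqrt r.
\end{equation}
To pass from independent indices to edges, one invokes Lemma~\ref{LemMix} a second time.
The Hilbert space is now the real space of Hermitian matrices, and the operators are
$$
\mathcal P_c : B \mapsto \tr(\Delta_c B) \, \Delta_c,
\qquad
\mathcal Q_c : B \mapsto \tr(\Gamma_c B) \, \Gamma_c.
$$
They are positive semidefinite, their traces are $\|\Delta_c\|_F^2$ and $\|\Gamma_c\|_F^2$, and $\tr(\mathcal P_c \mathcal Q_{c'}) = |\tr(\Delta_c \Gamma_{c'})|^2$.
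In view of \eqref{Indep}, \eqref{Frob}, and \eqref{Params}, the lemma yields
\begin{equation}
\label{Quadratic}
\bE_{c \sim c'} |\tr(\Delta_c \Gamma_{c'})| \le \theta + \sqrt\la \, \theta \sqrt r \le 2\theta.
\end{equation}

Substituting \eqref{Linear} and \eqref{Quadratic} into \eqref{Expand}, and using \eqref{Params} again, one obtains
$$
\bE_{c \sim c'} |v_{c,c'} - s| \le 2\sqrt\theta + 2\theta \le \delta \sigma^4.
$$
Inequality \eqref{Sqrt} finally gives
$$
\cN(X) \ge \bE_{c \sim c'} \sqrt{v_{c,c'}} \ge \sqrt s - \frac{\delta \sigma^4}{\sqrt s} \ge (1-\delta)\sigma^2. \qedhere
$$
\end{proof}

\section{Explicit embedding of rank-$r$ matrices into $\ell_1^{\,n^{1+o(1)} r^3}$}
\label{SecL1}

Two things are still missing: explicit spread frames, and a replacement of the Frobenius norm of each block by an $\ell_1$-norm.
Both come from Lemma~\ref{LemFHS}.

\begin{lemma}
\label{LemFrame}
For each $\sigma \in (0,1)$, there is $\rho>0$ depending only on $\sigma$ such that, for all $d \ge 1$, the space $\bK^d$ has an explicit $(\rho,\sigma)$-spread tight frame of size $M \le d\, L(d)^C$.
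\end{lemma}

\begin{proof}
Take the matrices $W_u \in \bK^{b \times d}$ of Lemma~\ref{LemFHS} with $\eps = (1-\sigma^2)/4$, for which $\Lambda \le L(d)^C$.
Let $\varphi_j$ run through a list of at most $(2b)^4$ four-wise independent sign vectors of length $b$.
Then $\bE_j \varphi_j \varphi_j^* = I$ and, for $y \in \bK^b$,
$$
\bE_j |\varphi_j^* y|^4 = 2\|y\|_2^4 + \Big| \sum_{i=1}^b y_i^2 \Big|^2 - 2\|y\|_4^4 \le 3 \|y\|_2^4.
$$
The vectors $W_u^* \varphi_j$ form a tight frame of the announced size.

Fix a unit vector $x$ and a set $S$ containing a fraction at most $\rho$ of the pairs $(u,j)$.
Set $s_u := \|W_u x\|_2^2$.
The pairs with $s_u > 2$ contribute $\bE_u [s_u 1_{\{s_u>2\}}] \le 2 \, \bE_u |s_u - 1| \le 2\eps$ to the sum $\bE_{u,j} |\varphi_j^* W_u x|^2 = 1$.
By the Cauchy--Schwarz inequality, the pairs in $S$ with $s_u \le 2$ contribute at most $\sqrt{12 \rho}$.
With $\rho := (1-\sigma^2)^2/48$, the total contribution of $S$ is therefore at most $1-\sigma^2$.
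\end{proof}

The first map in the next lemma is a version of Indyk's embedding \cite{Ind}.
Its short derivation is included to cover both fields.

\begin{lemma}
\label{LemL1}
Fix $\eps \in (0,1)$.
For all $k,k' \ge 1$, there are explicit linear maps $\cF,\cF_1$ on $\bK^{k \times k'}$, each with at most $kk' L(kk')^C$ measurements, such that $\cF_1$ consists of rank-one measurements and, for all $r \ge 1$,
\begin{align*}
(1-\eps) \|B\|_F & \le \|\cF(B)\|_1 \le \|B\|_F && \mbox{for all } B,\\
(1-\eps)^2 \|B\|_F & \le \|\cF_1(B)\|_1 \le \gamma_r \|B\|_F && \mbox{for all rank-$r$ } B.
\end{align*}
\end{lemma}

\begin{proof}
One first constructs, for each $d \ge 1$, a matrix $E_d$ with $d$ columns and at most $d\,L(d)^C$ rows such that
\begin{equation}
\label{Vector}
(1-\eps)\|x\|_2 \le \|E_d x\|_1 \le \|x\|_2
\qquad \mbox{for all } x \in \bK^d.
\end{equation}
Take the frame of Lemma~\ref{LemFrame} with $\sigma = 1-\eps/4$, and form the matrices \eqref{DefV} with a degree $k_0$, depending only on $\eps$, for which $\mu/\sqrt\rho \le \eps/4$.
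By \eqref{OneSided}, $\bE_c \|V_c x\|_2$ lies between $(1-\eps/2)\|x\|_2$ and $\|x\|_2$.
On $\bK^{k_0}$, the Euclidean norm of $y$ is a multiple of the average of $|\xi^* y|$ over the unit sphere.
Discretizing this average gives a fixed matrix $E$, depending only on $\eps$, with $(1-\eps/2)\|y\|_2 \le \|Ey\|_1 \le \|y\|_2$.
Stacking the matrices $E V_c/M$ produces $E_d$.

The map $\cF$ is $E_{kk'}$ applied to the vector of entries of $B$.
The map $\cF_1$ lists the entries of $E_k B E_{k'}^*$, which are rank-one measurements.
Let $\xi_1^*,\xi_2^*,\ldots$ be the rows of $E_{k'}$, and let $g \in \bK^k$ be a standard Gaussian vector.
By \eqref{Vector} for $E_k$, the quantity $\|\cF_1(B)\|_1$ equals, up to a factor in $[1-\eps,1]$,
$$
\sum_j \|B \xi_j\|_2 = \frac{1}{\kappa_1} \bE \sum_j |g^* B \xi_j| = \frac{1}{\kappa_1} \bE \| E_{k'} B^* g \|_1.
$$
By \eqref{Vector} for $E_{k'}$, the latter equals $\bE\|B^* g\|_2/\kappa_1$ up to another factor in $[1-\eps,1]$.

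Now let $B$ have rank at most $r$ and $\|B\|_F=1$, and let $t_1,\ldots,t_r$ be its squared singular values, padded with zeros if necessary.
Then $\bE\|B^* g\|_2 = \bE (\sum_{i=1}^r t_i |g_i|^2)^{1/2}$ with independent standard Gaussian variables $g_i$.
This is a concave symmetric function of $(t_1,\ldots,t_r)$ on the simplex.
It therefore lies between its value $\kappa_1$ at the vertices and its value $\kappa_r$ at the barycenter, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Set $\delta_0 := \delta/4$.
Take the frame of Lemma~\ref{LemFrame} in $\bK^n$ with $\sigma^2 = 1-\delta_0$.
Apply Theorem~\ref{ThmBlocks} with $\delta_0$ in place of $\delta$ and with the smallest admissible degrees, so that $D \le C r^2$ and $k \le C \sqrt r$.
For all rank-$r$ matrices $X$, this gives
$$
(1-\delta_0)^2 \|X\|_F \le \cN(X) \le (1+\delta_0)\|X\|_F.
$$
With $\cF$ and $\cF_1$ given by Lemma~\ref{LemL1} for $k \times k$ matrices and $\eps = \delta_0$, define
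$$
\cA(X) := \frac{1}{MD} \big( \cF(V_c X V_{c'}^*) \big)_{c \sim c'},
\qquad
\cA_1(X) := \frac{1}{MD} \big( \cF_1(V_c X V_{c'}^*) \big)_{c \sim c'}.
$$
Each block $V_c X V_{c'}^*$ has rank at most $r$, and $(1-\delta_0)^4 \ge 1-\delta$, so \eqref{Main} and \eqref{MainOne} follow.
Each coordinate of $\cA_1(X)$ has the form $(V_c^* \xi)^* X (V_{c'}^* \xi')$, hence is a rank-one measurement.
Since $k^2 \le Cn$, the number of measurements is at most
$$
M D \, k^2 L(k^2)^C \le n \, r^3 \, L(n)^C.
$$
The frame, the two graphs, and the maps $\cF,\cF_1$ are all computed in time polynomial in $n$.
\end{proof}

Two averaging arguments show that, for rank-one measurements, one can dispense neither with the factor $\gamma_r$ nor with the $\ell_1$-norm.

\begin{proposition}
\label{PropSharp}
Let $\cA: \bK^{n \times n} \to \bK^m$ consist of rank-one measurements, and let $1 \le r \le n$ and $\alpha>0$.
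If \eqref{RIP} holds, then $\beta/\alpha \ge \gamma_r$.
If \eqref{RIP} holds with the $\ell_2$-norm in place of the $\ell_1$-norm, then $m \ge (\alpha/\beta)^2 n^2$.
\end{proposition}

\begin{proof}
Let $U,V$ be independent Haar-distributed orthogonal or unitary matrices, according to the field.
Since each $A_i$ has rank one, rotation invariance gives $\bE \|\cA(UXV^*)\|_1 = c \, \bE\|Xg\|_2$, where $g$ is a standard Gaussian vector and $c$ does not depend on $X$.
The choice $X = e_1 e_1^*$ gives $\alpha \le c\kappa_1$, and the choice $X = r^{-1/2} \sum_{i=1}^r e_i e_i^*$ gives $c \kappa_r \le \beta$.
This proves the first claim.

For the second claim, averaging over $X = U e_1 e_1^* V^*$ gives $\alpha^2 \le n^{-2} \sum_i \|A_i\|_F^2$, while the choice $X = A_i$ gives $\|A_i\|_F \le \beta$ for each $i$.
\end{proof}

\begin{remark}
\label{RkKashin}
Theorem~\ref{ThmBlocks} accepts any spread frame.
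Suppose that an $n$-dimensional subspace of $\bK^M$ is given on which $\|y\|_1 \ge \kappa \sqrt M \|y\|_2$ for some fixed $\kappa>0$.
For $y$ in this subspace and $|S| \le \kappa^2 M/4$, the Cauchy--Schwarz inequality gives $\|y_{S^c}\|_2 \ge (\kappa/2)\|y\|_2$.
An orthonormal basis of the subspace thus yields a $(\kappa^2/4,\kappa/2)$-spread tight frame.
The proof above then produces $M r^3 L(r)^C$ rank-one measurements satisfying \eqref{RIP} with distortion $O(\kappa^{-2})$, where $C$ depends on $\kappa$.
In particular, explicit Euclidean sections with $M = O(n)$ would give $m = O(n)$ for every fixed rank.
Conversely, restricting \eqref{RIP} to matrices supported on one column embeds $\ell_2^n$ into $\ell_1^m$.
\end{remark}

\section{Nearly optimal embedding of oblong rank-$r$ matrices}
\label{SecOblong}

When $n$ is much larger than $n'$, the index of the left block can serve as the seed of a sketch applied on the right, and the second graph is no longer needed.
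The sketch must preserve a whole $r$-dimensional subspace, but it may use up to $n$ seeds.
It is obtained by following Lemma~\ref{LemFHS} with a sign matrix of bounded independence, in the spirit of \cite{ClaWoo,KMN}.

\begin{lemma}
\label{LemSketch}
Fix $\eta,\eps \in (0,1)$.
For $1 \le r \le n' \le n$ with $n \ge 16$, there are matrices $R_1,\ldots,R_T \in \bK^{b \times n'}$ with
$$
b \le C r^{1+\eps},
\qquad
T \le T_* := n' (r \ln n)^{C \ln\ln n},
$$
computable in time polynomial in $T_*$, such that every $U \in \bK^{n' \times r}$ with $U^* U = I$ satisfies
$$
\bE_u \| U^* R_u^* R_u U - I \|_{2 \to 2} \le 3\eta.
$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{LemFHS} with $d = n'$ and with accuracy $\eta/(2r^2)$.
This gives at most $n' \Lambda$ matrices $W \in \bK^{b_0 \times n'}$, where $b_0 \le \Lambda \le (r \ln n)^{C \ln\ln n}$.
By polarization, each entry of $U^* W^* W U - I$ has mean absolute value at most $\eta/r^2$.
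Summing over the entries shows that $Z := WU$ satisfies
\begin{equation}
\label{StageOne}
\bE \|Z^* Z - I\|_{2 \to 2} \le \eta,
\qquad \mbox{hence} \qquad
\bE \|Z\|_{2 \to 2}^2 \le 1+\eta.
\end{equation}

Next, fix an even integer $q \ge 2/\eps$.
Let $S \in \bR^{b \times b_0}$, $b \ge 2r$, have $2q$-wise independent entries $\pm 1/\sqrt b$, and let $O \in \bR^{b_0 \times p}$, $p \le 2r$, have orthonormal columns.
Set $\Theta := O^\top S^\top S O - I$.
If the entries of $S$ are fully independent, then the rows of $\sqrt b \, SO$ are independent, isotropic, and subgaussian with an absolute constant.
The standard tail bound \cite[Theorem 4.6.1]{Ver} then implies
$$
\big( \bE \|\Theta\|_{2 \to 2}^q \big)^{1/q} \le C \sqrt{p/b},
\qquad \mbox{hence} \qquad
\big( \bE \tr(\Theta^q) \big)^{1/q} \le C p^{1/q} \sqrt{p/b}.
$$
As $\tr(\Theta^q)$ is a polynomial of degree $2q$ in the entries of $S$, the latter bound persists under $2q$-wise independence.
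A suitable choice of $b \le C r^{1+\eps}$ therefore gives
$$
\bE \|\Theta\|_{2\to2} \le \big( \bE \tr(\Theta^q) \big)^{1/q} \le \eta.
$$
The range of any $Z \in \bK^{b_0 \times r}$ lies in the $\bK$-span of the columns of such a matrix $O$, obtained from the real and imaginary parts of the columns of $Z$.
It follows that
\begin{equation}
\label{StageTwo}
\bE_S \|Z^* (S^\top S - I) Z\|_{2 \to 2} \le \eta \|Z\|_{2\to2}^2.
\end{equation}

Let the $R_u$ be all the products $SW$, with $S$ running through a list of at most $(2 b b_0)^{2q}$ matrices.
Their number is as announced.
Combining \eqref{StageOne} and \eqref{StageTwo} bounds the mean error by $\eta + \eta(1+\eta) \le 3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOblong}]
Take the frame of Lemma~\ref{LemFrame} in $\bK^n$ with $\sigma = 1-\delta/8$.
Form the matrices \eqref{DefV} with a degree $k$, depending only on $\delta$, for which $\mu/\sqrt\rho \le \delta/8$.
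By \eqref{OneSided},
\begin{equation}
\label{Left}
(1-\delta/4) \|X\|_F \le \bE_c \|V_c X\|_F \le \|X\|_F
\qquad \mbox{for all } X \in \bK^{n \times n'}.
\end{equation}
Take the matrices $R_u$ of Lemma~\ref{LemSketch} with $\eta := \delta^2/96$.
If $C_0$ is large enough, the hypothesis gives $T \le T_* \le n \le M$.
One can thus assign to each $c \in [1:M]$ an index $u(c) \in [1:T]$ in such a way that no index is used more than $2M/T$ times.

Let $X$ have rank at most $r$, and choose $U \in \bK^{n' \times r}$ with $U^* U = I$ and $X = X U U^*$.
Set $\Theta_u := U^* R_u^* R_u U - I$, so that $\bE_c \|\Theta_{u(c)}\|_{2\to2} \le 6\eta$.
One has
$$
\|V_c X R_u^*\|_F^2 - \|V_c X\|_F^2 = \tr\big( V_c X U \, \Theta_u \, U^* X^* V_c^* \big),
$$
and the right-hand side is at most $\|\Theta_u\|_{2\to2} \|V_c X\|_F^2$ in absolute value.
In view of $|\sqrt v - \sqrt s| \le \sqrt{|v-s|}$ and of the Cauchy--Schwarz inequality, this gives
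$$
\bE_c \Big| \|V_c X R_{u(c)}^*\|_F - \|V_c X\|_F \Big|
\le \big( \bE_c \|\Theta_{u(c)}\|_{2\to2} \big)^{1/2} \big( \bE_c \|V_c X\|_F^2 \big)^{1/2}
\le \frac{\delta}{4} \|X\|_F.
$$
Together with \eqref{Left}, this shows that $\bE_c \|V_c X R_{u(c)}^*\|_F$ lies between $(1-\delta/2)\|X\|_F$ and $(1+\delta/4)\|X\|_F$.

To conclude, apply the map $\cF$ or $\cF_1$ of Lemma~\ref{LemL1}, with accuracy $\delta/4$, to each of the $M$ blocks $V_c X R_{u(c)}^* \in \bK^{k \times b}$, and divide by $M$.
This yields \eqref{Main} and \eqref{MainOne} with at most $M k b \, L(kb)^C \le n \, r^{1+\eps} L(n)^C$ measurements.
\end{proof}

\section{Outlook into recovery}
\label{SecOutlook}

Guarantees that rely on \eqref{RIP} can now be realized with deterministic measurements.
Here are two examples.
The second one uses both sides of the RIP with distortion close to one.
Its proof is the thresholding argument of \cite{FouLyn}, recalled for convenience.

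\begin{corollary}
\label{CorRecovery}
Let $\bK = \bR$ and $1 \le r \le n/2$.
\begin{itemize}
\item[{\rm (a)}] There are at most $n r^3 L(n)^C$ explicit rank-one measurements from which nuclear norm minimization recovers every rank-$r$ matrix exactly.
\item[{\rm (b)}] For fixed $\delta \in (0,1)$, there is an explicit map $\cA$ with at most $n r^3 L(n)^C$ measurements that has the following property.
If $X$ is a rank-$r$ matrix with $\|X\|_F = 1$, and if $\widehat X$ is a best rank-$r$ approximation to $\cA^*(\operatorname{sgn} \cA(X))$ in the Frobenius norm, then $\|X - \widehat X\|_F \le 2\sqrt{5\delta}$.
\end{itemize}
\end{corollary}

\begin{proof}
According to \cite[Theorem 2.1]{CaiZha}, statement (a) holds as soon as \eqref{RIP} is valid for rank $2r$ with distortion below $\sqrt2$.
The map $\cA_1$ of Theorem~\ref{ThmMain} for rank $2r$ and $\delta = 1/20$ has distortion at most $(21/19)\sqrt{\pi/2} < \sqrt 2$.

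For (b), take the map $\cA$ of Theorem~\ref{ThmMain} for rank $2r$, and set $B := \cA^*(\operatorname{sgn}\cA(X))$.
Let $\Pi$ be the orthogonal projector onto the sum of the ranges of $X$ and $\widehat X$.
Since $\Pi B$ has rank at most $2r$,
$$
\|\Pi B\|_F^2 = \langle B, \Pi B \rangle_F \le \|\cA(\Pi B)\|_1 \le (1+\delta)\|\Pi B\|_F,
\qquad
\langle \Pi B, X \rangle_F = \|\cA(X)\|_1 \ge 1-\delta.
$$
Hence $\|X - \Pi B\|_F^2 \le 1 - 2(1-\delta) + (1+\delta)^2 \le 5\delta$.
The inequality $\|\widehat X - B\|_F \le \|X - B\|_F$ implies $\|\widehat X - \Pi B\|_F \le \|X - \Pi B\|_F$ by the Pythagorean theorem.
The triangle inequality completes the proof.
\end{proof}

Two questions are left open.
The first is the dependence on the rank for square matrices.
In Theorem~\ref{ThmBlocks}, a factor $r^2$ comes from the condition $\la r \le \delta^2$, which mirrors the quadratic regime of coherence-based constructions for sparse vectors.
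The remaining factor $r$ is the size of the blocks.
It would be desirable to reach the count of Theorem~\ref{ThmOblong} when $n' = n$.

The second question is whether the standard RIP, with the $\ell_2$-norm on the output, can also be achieved explicitly with $n^{1+o(1)}$ measurements at fixed rank.
The argument given here does not address it, and Proposition~\ref{PropSharp} shows that rank-one measurements cannot achieve it.

\end{document}
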